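\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,graphicx}

\newcommand{\smartpar}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Rsys}{\mathcal{R}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\fr}{\mathit{fresh}}
\newcommand{\true}{\mathit{true}}
\newcommand{\sall}{\mathsf{all}}
\newcommand{\sbad}{\mathsf{bad}}
\newcommand{\sref}{\mathsf{ref}}
\newcommand{\TWOEXP}{\textsf{2EXPTIME}}

\begin{document}
\title{Parameterized Controller Synthesis for Lossy Broadcast, Guards, Synchronization and Shared Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parameterized Controller Synthesis}
\institute{}
\maketitle

\begin{abstract}
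Eichler, Jacobs and Weil-Kennedy showed that $(0,1)$-counter abstraction decides safety for any combination of lossy broadcast, disjunctive guards, guarded synchronization and shared memory. We solve controller synthesis for these systems, including liveness. The finite-state protocol is given, the number of processes is unknown, and the strategy has finitely many commands and observations. It must enforce an LTL formula on all runs in which it acts infinitely often. It may also be required to keep the visible behavior within that of a second parameterized system. We prove that the existence of one strategy for all system sizes is \TWOEXP-complete, although such strategies may need unbounded memory. For the infinite traces of these systems, we also decide inclusion, the existence of a cutoff, and whether the $(0,1)$-abstraction is precise. The results hold whenever steps depend only on which local moves are taken, and not on how many processes take them.
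\end{abstract}

\section{Introduction}

Many distributed systems have one coordinator that serves a group of identical processes without knowing how large the group is. Parameterized model checking asks whether a given coordinator is correct for every number of processes. \emph{Parameterized controller synthesis} asks whether a correct coordinator exists. For reliable broadcast, already model checking of liveness properties is undecidable~\cite{EFM}.

Eichler, Jacobs and Weil-Kennedy~\cite{EJW} gave a common treatment of several weaker communication primitives. For any combination of them, the abstraction that records only which states are occupied (the \emph{$01$-abstraction}) is precise for finite runs. It is not precise for infinite runs, since an abstract loop may use up a process in every iteration. They conjecture that their framework extends to liveness, possibly under further restrictions.

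In this paper, we show that for all their primitives one can even decide LTL synthesis under partial observation. The specification may include a second parameterized system, which the controlled system has to refine. This expresses, for instance, that response times stay bounded on every run.

The difficulty is that a strategy can exploit the finiteness of the population. It may repeat an operation more and more often, until it outlasts any fixed number of processes. Hence finite-state strategies do not suffice, and a specification can be realizable even if it is unrealizable in the $01$-abstraction. It can also be realizable for each size separately, but by no single strategy (Example~\ref{ex:poll}).

\smartpar{Parameterized Control and Related Work}
We build on three lines of work.
\begin{itemize}
\item \emph{Liveness verification} is known for individual primitives: disjunctive guards~\cite{EK,AKRSV,EJW}, shared memory~\cite{DEGM} and lossy broadcast~\cite{CMS}. Aminof et al.~\cite{ARSZ} use automata with bounded counters to describe the executions of systems with rendezvous and symmetric broadcast, without a control process.

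\item \emph{Population control}~\cite{BDGGG} is the closest earlier synthesis problem. It is the special case with synchronization steps, full observation, and the goal of gathering all processes in one state, and it is \textsf{EXPTIME}-complete. Our patterns are the transfer graphs of that work. Lemma~\ref{lem:width} is a quantitative relative of its capacity criterion and its tracking lists. Our class of systems is also close to Waldburger's copycat systems~\cite{Wal}. We do not consider randomized processes~\cite{CFO,GMT} or synthesis of the user protocol~\cite{JB}.

\item \emph{Boundedness games.} Our cost automata are a form of hierarchical $\omega B$-automata~\cite{BC}. Resolving the nondeterminism of cost automata online, for a given bound, is Colcombet's history-determinism~\cite{Col,CF}. From Boja\'nczyk~\cite{Boj15} we take three ideas: a player selects sets of transitions, runs are compared by lexicographic scores, and a finite-state strategy is pumped to obtain a bound. We combine them with a variant of Safra's trees~\cite{Saf}. Games are also known to be decidable for WMSO+U objectives~\cite{Boj14}, and when the players announce bounds on regular cost functions~\cite{CG}. In our main problem no bound is announced, and the run that may violate the formula is hidden.
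\end{itemize}

\smartpar{Contributions}
We work with \emph{pattern systems}, which include all combinations of the primitives of~\cite{EJW}. Some restriction of the abstract class of compatible systems of~\cite{EJW} is necessary (Sect.~\ref{sec:prelim}). Throughout, only runs with infinitely many visible steps are judged.
\begin{itemize}
\item We describe the infinite traces of a pattern system, and the number of processes they need, by a cost automaton of exponential size (Sect.~\ref{sec:cost}).
\item We show how to select runs of a cost automaton online, in polynomial width, without knowing a bound on their cost (Sect.~\ref{sec:online}).
\item We prove that synthesis against an LTL formula and a parameterized reference system is \TWOEXP-complete. The same holds if the size of the reference system must be bounded, or if the strategy may depend on the number of processes (Sect.~\ref{sec:synth}).
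\item For infinite traces, we obtain \TWOEXP{} upper bounds for inclusion, existence of a cutoff, and precision of the $01$-abstraction (Sect.~\ref{sec:traces}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\smartpar{Pattern Systems}
A system has one control process and $n\ge1$ user processes. The \emph{pattern} of a step is the set of pairs $(p,q)$ such that some user goes from $p$ to $q$. A user that stays in $p$ contributes $(p,p)$. For a pattern $D$, we write $\dom D$ and $\im D$ for its two projections.

Fix finite nonempty sets $A$ of \emph{commands} and $O$ of \emph{observations}, and let $\Sigma=A\times O$. A step is either \emph{visible}, with a label in $\Sigma$, or \emph{silent}, with label $\varepsilon$.

\begin{definition}
A \emph{pattern system} is a tuple $\Sys=(C,C_0,Q,Q_0,\Delta)$ with finite sets $C$ of control states and $Q$ of user states, initial states $C_0\subseteq C$ and $Q_0\subseteq Q$, and
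\[\Delta\subseteq C\times(\Sigma\cup\{\varepsilon\})\times 2^{Q\times Q}\times C.\]
A \emph{run with $n$ users} is a finite or infinite sequence
$(c_0,\mathbf q_0)\xrightarrow{\ell_0}(c_1,\mathbf q_1)\xrightarrow{\ell_1}\cdots$
over $C\times Q^n$ that starts in $C_0\times Q_0^n$ and satisfies $(c_t,\ell_t,D_t,c_{t+1})\in\Delta$, where
$D_t=\{(\mathbf q_t(i),\mathbf q_{t+1}(i))\mid 1\le i\le n\}$.
Its \emph{trace} is the sequence of its visible labels.
\end{definition}

LTL formulas are evaluated on the sequence of triples $(c_t,\dom D_t,\ell_t)$. Their atoms test the control state, the label, and whether a user state is empty. Let $\Tr_n(\Sys,\psi)\subseteq\Sigma^\omega$ be the set of infinite traces of runs with $n$ users that satisfy $\psi$. An additional user can copy an existing one, so these sets grow with $n$. We write $\Tr_*(\Sys,\psi)$ for their union, and omit $\psi$ if it is $\true$.

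\subsection{Types of Steps}

We use the step semantics of~\cite[Sects.~2.1 and~3]{EJW}, in which several users may take the same transition at once. The label of a step may depend on the transition or action that induces it, on the two control states, and on its pattern.

\begin{lemma}\label{lem:primitives}
Any combination of internal, lossy broadcast, disjunctive guard, (guarded) synchronization and shared memory steps defines a pattern system.
\end{lemma}
\begin{proof}
We check that the legality of a step depends only on $c$, $c'$ and $D$.

In an internal, read or write step along a user transition from $p$ to $q$, the pattern contains $(p,q)$ and otherwise only loops. The control state is kept, tested or set, respectively. If the control process moves alone, $D$ contains only loops.

In a lossy broadcast, the sending transition is the move from $c$ to $c'$ or a pair in $D$. Every other move is a loop or a matching receive transition.

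In a synchronization, every move is a transition of the action, or a loop at a state without such a transition.

Finally, guards are conditions on $\{c\}\cup\dom D$ and $\{c'\}\cup\im D$. A combination of step types is a union of relations $\Delta$. \qed
\end{proof}

\begin{remark}\label{rem:undec}
In~\cite{EJW}, a system is \emph{fully $\preceq_0$-compatible} if users added to occupied states on either side of a step can be matched by users added to occupied states on the other side. Pattern systems have this property, but the property alone does not make liveness decidable.

Take two user states, both initial, and a Turing machine $M$. Allow a step between the positive counts $(x,y)$ and $(x',y')$ if $(x',y')=(x-1,y+1)$. Also allow it if $(x',y')=(x,y)$, both counts are at least $2$, and $M$ halts within $\log_2(x+y)$ steps. This relation is decidable in polynomial time. It is closed under adding the same nonnegative vector to both sides, and so is fully $\preceq_0$-compatible. It has an infinite run if and only if $M$ halts.
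\end{remark}

\subsection{Strategies}

A \emph{strategy} is a function $\sigma\colon O^*\to A$. A word $(a_0,o_0)(a_1,o_1)\cdots$ \emph{follows} $\sigma$ if $a_t=\sigma(o_0\cdots o_{t-1})$ for all $t$. The strategy sees neither the silent steps nor the states, except for what the observations reveal. As we only judge infinite traces, a model in which commands can be refused should represent a refusal by a visible step.

\begin{definition}
Let $\Sys$ and $\Rsys$ be pattern systems over $\Sigma$, and let $\varphi$ be an LTL formula for $\Sys$. We call $\Rsys$ the \emph{reference system}. For $n,m\in\{1,2,\dots\}\cup\{*\}$, a strategy $\sigma$ is \emph{$(n,m)$-correct} if every $w\in\Tr_n(\Sys)$ that follows $\sigma$ satisfies
\[ w\notin\Tr_n(\Sys,\neg\varphi)\qquad\text{and}\qquad w\in\Tr_m(\Rsys).\]
We consider three problems.
\begin{itemize}
\item \emph{Uniform synthesis}: is there a $(*,*)$-correct strategy?
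\item \emph{Cutoff synthesis}: is there a $(*,m)$-correct strategy for some number $m$?
\item \emph{Sizewise synthesis}: for each number $n$, is there an $(n,m)$-correct strategy for some number $m$?
\end{itemize}
\end{definition}

Plain LTL synthesis is the case where $\Rsys$ is \emph{trivial}, i.e., produces all words with one user. The first two problems then coincide.

For the upper bounds, any encoding of the input will do in which $|\varphi|$ and the numbers of user states are at most the input size, and the remaining components can be listed in exponential time. This includes protocols as in Lemma~\ref{lem:primitives}.

\begin{example}\label{ex:poll}
Users are \emph{busy} or \emph{done}, and start busy. On the command \emph{poll}, one or more busy users become done, if there are any. Nothing is observed. On the command \emph{commit}, the strategy observes \emph{ok} if no user is busy and \emph{fail} otherwise, and all users become busy. Let $\varphi=\mathsf{GF}\,\mathit{ok}$.

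In the reference system, every letter without \emph{ok} moves one or more users from the initial state \emph{free} to \emph{used}, and \emph{ok} moves all of them back. Thus $\Tr_m(\Rsys)$ consists of the words with at most $m$ consecutive letters without \emph{ok}.

The strategy that doubles the number of polls between commits after every \emph{fail} is $(*,*)$-correct. No strategy with a finite number $M$ of states is. Unless it polls forever, it commits after at most $M$ polls, and this can always fail when $n>M$. In the $01$-abstraction $\varphi$ is unrealizable, since \emph{busy} can stay occupied forever.

Cutoff synthesis has a negative answer, because $n$ users can delay \emph{ok} for $n$ steps. For $\varphi\land\mathsf G\neg\mathit{fail}$, only sizewise synthesis has a positive answer.
\end{example}

\section{Reduction of Infinite Traces to Cost Automata}
\label{sec:cost}

We first measure how many users a sequence of patterns needs. We then build an automaton that guesses the patterns behind a trace.

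\smartpar{Cost Automata}
For $k\ge1$, the \emph{colors} are $K=\{0,2,3,\dots,2k+1\}$. The \emph{cost} of a sequence of colors is the supremum, over all odd colors $\gamma$ and all factors without a color below $\gamma$, of the number of occurrences of $\gamma$ in the factor. In an infinite sequence of finite cost, the least color that occurs infinitely often is even. Adding a finite prefix keeps the cost finite.

A \emph{cost automaton} with $k$ levels is a triple $\Aut=(P,P_0,\delta)$ with states $P$, initial states $P_0$, and transitions $\delta\subseteq P\times\Sigma\times K\times P$. A run starts in $P_0$. It is \emph{accepting} if it has color $0$ infinitely often, and its cost is that of its colors.

\smartpar{Pattern Sequences}
A \emph{pattern sequence} is an infinite sequence $D_0D_1\cdots$ of nonempty patterns with $\im D_t=\dom D_{t+1}$. It defines a layered graph whose layer $t$ is a copy of $\dom D_t$, with edges $D_t$ to the next layer. Every node has a successor, and every node outside layer $0$ has a predecessor. The sequence is \emph{realizable with $n$ users} if $n$ infinite paths from layer $0$ cover all edges.

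\begin{lemma}\label{lem:width}
Let $k=|Q|$ and $f(b)=k^2(3k(b+1))^k$. There is a deterministic transducer with at most $2^{k^3}$ states that outputs a color in $\{2,\dots,2k+1\}$ for each pattern it reads, such that for every pattern sequence:
\begin{enumerate}
\item if it is realizable with $n$ users, then the output has cost at most $nk$;
\item if the output has cost at most $b$, then it is realizable with $f(b)$ users.
\end{enumerate}
\end{lemma}

\begin{proof}
At time $t$ we maintain pointers $s_1\le\dots\le s_k\le t$, initially $0$. For a node $v$, let $\lambda_j(v)$ be the set of nodes in layer $s_j$ from which $v$ is reachable. Let $\lambda_0$ be constant. Since $\lambda_j(v)$ determines $\lambda_{j-1}(v)$, the partition of a layer by $\lambda_j$ refines its partition by $\lambda_{j-1}$. When $D_t$ is read, we say that level $j\ge1$
\begin{itemize}
\item \emph{mixes} if $\lambda_j$ and $\lambda_{j-1}$ induce the same partition of layer $t+1$;
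\item \emph{leaks} if $\lambda_j(u)\ne\lambda_j(v)$ for some edge $(u,v)$ from layer $t$ to layer $t+1$.
\end{itemize}
Some level mixes, as a layer has at most $k$ nodes. Take the least $j$ that mixes or leaks. If it mixes, output $2j$ and set $s_j,\dots,s_k$ to $t+1$. Otherwise, output $2j+1$ and set $s_{j+1},\dots,s_k$ to $t+1$. The transducer only stores the $k$ reachability relations from the layers $s_j$ to the current layer.

To prove (1), take a factor without a color below $2j+1$. The pointer $s_j$ does not move in it. Along each of the $n$ paths, the set $\lambda_j$ can only grow. Each occurrence of $2j+1$ makes it grow strictly on some path, so there are at most $nk$ occurrences.

To prove (2), define the \emph{width} of a finite interval of steps as the least number of paths through the interval that cover its edges. Paths can be extended in both directions, so width is subadditive. A single step has width at most $k^2$. Let $U_\gamma$ be $k^2$ plus the supremum of the widths of intervals whose colors are all at least $\gamma$. Then $U_{2k+2}=k^2$. Cutting an interval at its at most $b$ occurrences of $2j+1$ gives
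\[U_{2j+1}\le(b+1)\,U_{2j+2}.\]

Now take an interval $I$ whose colors are all at least $2j$. If $j>1$, then $s_{j-1}$ does not move in $I$ and level $j-1$ does not leak. So $\lambda_{j-1}$ is constant along the edges of $I$, also for $j=1$. Its values split the nodes of $I$ into \emph{classes}. Each class meets every layer of $I$, so there are at most $k$ classes.

Cut $I$ after each color $2j$, obtaining blocks $I_0,\dots,I_r$ of width at most $U_{2j+1}$. Consider an inner block $I_i$, with $0<i<r$. During this block $s_j$ points to its first layer, and level $j$ mixes in its last step. A node $u$ of its first layer reaches some node $v$ of its last layer, in the same class. All nodes of that class in the last layer have the same $\lambda_j$ as $v$. Hence $u$ reaches all of them.

For each class, take two teams of $U_{2j+1}$ paths. One team covers the edges of the class in the even blocks, and the other those in the odd blocks. Between two blocks of a team lies an inner block, where each path can move to its next starting node. At the two ends, extend the paths arbitrarily. Thus
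\[U_{2j}\le 2k\,U_{2j+1}+k^2\le 3k\,U_{2j+1}.\]
So every finite prefix has width at most $U_2\le f(b)$. K\"onig's lemma gives $f(b)$ infinite paths that cover the whole graph. \qed
\end{proof}

\begin{theorem}\label{thm:automaton}
From a pattern system $\Sys$ and an LTL formula $\psi$, one can compute in exponential time a cost automaton $\Aut(\Sys,\psi)$ with $|Q|$ levels and the following properties. Let $h$ be its number of states and $g(b)=f(2h(b+2))$.
\begin{enumerate}
\item Every $w\in\Tr_n(\Sys,\psi)$ has an accepting run of cost at most $n|Q|$.
\item If $w$ has an accepting run of cost at most $b$, then $w\in\Tr_{g(b)}(\Sys,\psi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first allow silent transitions and B\"uchi acceptance. A state consists of a control state $c$, a nonempty set $S\subseteq Q$, a state of the transducer, and a state of an exponential-size B\"uchi automaton for $\psi$~\cite{VW}. Initially $c\in C_0$ and $S\subseteq Q_0$. A transition chooses $(c,\ell,D,c')\in\Delta$ with $\dom D=S$, reads $\ell$, and moves to $c'$ and $\im D$. The B\"uchi automaton reads $(c,S,\ell)$. The transducer reads $D$ and supplies the color.

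By Lemma~\ref{lem:width}, a run of $\Sys$ with $n$ users that satisfies $\psi$ gives a B\"uchi-accepting run of cost at most $n|Q|$. Conversely, a B\"uchi-accepting run of cost at most $b$ gives such a run of $\Sys$ with $f(b)$ users and the same labels.

Next we express acceptance by the color $0$. At some point the automaton guesses an even color $\gamma$. From then on it forbids smaller colors, and it recolors with $0$ the first $\gamma$ after each visit to a B\"uchi state. Infinitely many zeros imply B\"uchi acceptance. Conversely, a B\"uchi-accepting run of finite cost gets infinitely many zeros if its least recurring color is guessed late enough. The cost does not change: odd colors above $\gamma$ do not distinguish $\gamma$ from $0$, and those below $\gamma$ occur only before the guess.

Finally we remove silent transitions. Keep the $h$ states, and put $(p,\ell,\gamma,q)$ in $\delta$ if some path from $p$ to $q$ is labeled $\varepsilon\cdots\varepsilon\ell$ and has least color $\gamma$. Contracting a run in this way preserves acceptance and does not increase its cost. This gives (1).

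Conversely, every transition in $\delta$ has a witness path of length at most $2h$: keep one transition of color $\gamma$ and remove silent cycles before and after it. Expand an accepting run of cost at most $b$ by these witnesses. The result is accepting. In a factor without a color below an odd $\gamma$, at most $b$ complete witnesses and two partial ones contain $\gamma$. So the cost is at most $2h(b+2)$, which gives (2). \qed
\end{proof}

\section{Online Selection of Runs}
\label{sec:online}

A strategy does not see which run of the automaton is the real one. We show that it can still maintain a small graph of candidates that excludes every run with an odd least recurring color, and retains an accepting run whenever one of finite cost exists.

\smartpar{Streams}
Fix a cost automaton $(P,P_0,\delta)$ with $h$ states and $k$ levels, and a word $w=w_0w_1\cdots$. Let $V=P\times\{1,\dots,15h^3\}$. A \emph{stream} over $w$ is a sequence $E_0E_1\cdots$ of sets $E_t\subseteq V\times K\times V$ whose edges project to transitions that read $w_t$. A \emph{path} of the stream takes consecutive edges from $E_s,E_{s+1},\dots$, for any starting time $s$. A \emph{thread} is an infinite path.

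The \emph{cost} of a stream is the supremum of the costs of its paths. A stream is \emph{tame} if the least recurring color of every thread is even. Streams of finite cost are tame.

A stream is \emph{successful} if it has a thread with infinitely many zeros that starts in an admissible way. This depends on a \emph{mode}:
\begin{itemize}
\item in \emph{anchored} mode, the thread starts at time $0$ in a state of $P_0$;
\item in \emph{free} mode, it starts at any time $s$, in a state that the automaton can reach on $w_0\cdots w_{s-1}$.
\end{itemize}

\begin{theorem}\label{thm:online}
Fix a mode and natural numbers $N_0\le N_1\le\cdots$, called \emph{budgets}. For every $w$ there is a stream, with $E_t$ computable from $w_0\cdots w_t$ and $N_0,\dots,N_{t+1}$, such that:
\begin{enumerate}
\item it is tame, and its cost is at most $2(h+2)(N+1)^k$ if all budgets are at most $N$;
\item it is successful if $w$ has an accepting run of cost at most $N_{t^*}$, where $t^*=0$ in anchored mode and $t^*$ is arbitrary in free mode.
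\end{enumerate}
\end{theorem}

The rest of this section proves the theorem.

\subsection{Trees of Score Tables}

\smartpar{Scores}
A \emph{score} at time $t$ is $\bot$ or a vector $(y_0,\dots,y_k)\in\{0,1\}\times\{0,\dots,N_t\}^k$. Scores are ordered lexicographically, with $\bot$ least. We write $\top$ for the greatest score at the time under consideration. A score is \emph{fresh} if $y_0=1$. Intuitively, $y_j$ is the number of occurrences of $2j+1$ that a run can still afford, and $y_0$ is one full budget in reserve.

Each color $\gamma$ defines a map $u_\gamma$ from scores at time $t$ to scores at time $t+1$, with $u_\gamma(\bot)=\bot$.
\begin{itemize}
\item The map $u_{2j}$ keeps $y_0,\dots,y_{j-1}$ and sets all other entries to their maxima. In particular, $u_0(y)=\top$ for $y\ne\bot$.
\item The map $u_{2j+1}$ replaces $(y_0,\dots,y_j)$ by its immediate predecessor in $\{0,1\}\times\{0,\dots,N_{t+1}\}^j$ and sets all other entries to their maxima. It returns $\bot$ if there is no predecessor.
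\end{itemize}
All these maps are monotone.

A \emph{table} $T$ assigns a score to each state in $P$. Tables are ordered pointwise, and $\fr(T)$ is the set of states with a fresh score. For a table at time $t$, let
\[\nxt(T)(q)=\max\{u_\gamma(T(p))\mid(p,w_t,\gamma,q)\in\delta\},\]
where $\max\emptyset=\bot$. Define $\acc(T)$ in the same way, using only $\gamma=0$. The map $\nxt$ is monotone, and $\acc(T)\le\nxt(T)$.

\smartpar{Trees}
We maintain an ordered tree in which every node $x$ carries a table $T(x)$. List the nodes in post-order. Let $L(x)$ be the table just before $x$, and let the \emph{base} $B(x)$ be the table just before the subtree of $x$. A missing table counts as constantly $\bot$. Thus $B(x)$ is the table of the nearest left sibling of $x$, or the base of its parent if there is no left sibling. Likewise, $L(x)$ is the table of the last child of $x$, or $B(x)$ if $x$ is a leaf.

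At time $0$ there is only the root, with score $\top$ on $P_0$ and $\bot$ elsewhere. The tree at time $t+1$ is obtained in two stages.

\emph{Growing.} Simultaneously, every node $x$ gets a new last child with the table
\[\max\bigl(\nxt(L(x)),\acc(T(x))\bigr),\]
and $T(x)$ is replaced by $\nxt(T(x))$. In free mode there is one exception: the root gets $\top$ on all states reachable on $w_0\cdots w_t$, and $\bot$ elsewhere.

\emph{Pruning.} Apply the following rules, in some fixed order, until neither applies.
\begin{description}
\item[Drop.] If $x$ has a next sibling $x'$ and $\fr(B(x))=\fr(T(x'))$, delete the subtree of $x$.
\item[Flash.] Let $x$ be neither the root nor a leaf. If every state $p$ with $T(x)(p)>B(x)(p)$ also has $L(x)(p)>B(x)(p)$, delete all proper descendants of $x$. We say that $x$ \emph{flashes}.
\end{description}

The tables are nondecreasing in post-order at all times. Indeed, the new child of $x$ is inserted just before $x$, and its table lies between $\nxt(L(x))$ and $\nxt(T(x))$. The exception for the root only increases the last table, and pruning only deletes tables. In particular, every state with a score other than $\bot$ is reachable.

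\begin{lemma}\label{lem:size}
A pruned tree has depth at most $h+1$ and at most $15h^3$ nodes.
\end{lemma}
\begin{proof}
Let $Y(x)=\{p\mid T(x)(p)>B(x)(p)\}$. If $z$ is a child of a node $x$ other than the root, then $B(x)\le B(z)\le T(z)\le L(x)\le T(x)$. As Flash does not apply,
\[Y(z)\subseteq\{p\mid L(x)(p)>B(x)(p)\}\subsetneq Y(x).\]
This bounds the depth.

Call $\fr(T(x))\setminus\fr(B(x))$ the \emph{gain} of $x$. By monotonicity in post-order, nodes of equal depth have disjoint gains. As Drop does not apply, one of any two adjacent siblings has nonempty gain. Hence at each depth, at most $2h$ nodes are not last children. The number of nodes at depth $d$ is therefore at most $1+2hd$. The total is at most $(h+2)(1+2h(h+1))\le15h^3$. \qed
\end{proof}

\smartpar{The Stream}
Write $T_t(x)$ and $B_t(x)$ for the tables in the pruned tree at time $t$. The vertices used at time $t$ are the pairs $(p,x)$ with $T_t(x)(p)\ne\bot$. Numbering the nodes of each tree makes them elements of $V$. The set $E_t$ has an edge of color $\gamma$ from $(p,x)$ to $(q,x')$ if $(p,w_t,\gamma,q)\in\delta$ and one of the following holds:
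\begin{itemize}
\item[(a)] $\gamma=0$;
\item[(b)] $x'$ has smaller depth than $x$;
\item[(c)] $x'$ and $x$ have equal depth, and $T_{t+1}(x')(q)\le u_\gamma(T_t(x)(p))$.
\end{itemize}

\begin{proof}[of Theorem~\ref{thm:online}(1)]
Fix an odd color $2j+1$. Give a vertex $(p,x)$ the rank $(d,y_0,\dots,y_j)$, where $d$ is the depth of $x$ and $y$ is the score of $p$ at $x$. In the lexicographic order, the rank does not increase along edges of color above $2j+1$, and it decreases along edges of color $2j+1$. This order is well-founded, so $2j+1$ is not the least recurring color of any thread. If all budgets are at most $N$, there are at most $2(h+2)(N+1)^k$ ranks, which bounds the cost. \qed
\end{proof}

\subsection{Retaining an Accepting Run}

Let $\rho_0\rho_1\cdots$ be the states of an accepting run as in Theorem~\ref{thm:online}(2).

\begin{lemma}\label{lem:fresh}
Let $s\ge t^*$, and let $T_s,T_{s+1},\dots$ be tables with $T_{t+1}\ge\nxt(T_t)$.
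\begin{enumerate}
\item If $T_s(\rho_s)=\top$, then $\rho_t\in\fr(T_t)$ throughout the sequence.
\item If the sequence is infinite and $\rho_s\in\fr(T_s)$, then $\rho_t\in\fr(T_t)$ for all large $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply the colors of the run to a score $(y_0,N_s,\dots,N_s)$, starting at time $s$. Every color below $2j+1$ refills entry $j$ to at least $N_s$. Between refills, $2j+1$ occurs at most $N_s$ times. So taking a predecessor never borrows from an earlier entry. The score never becomes $\bot$, and its first entry never decreases. With $y_0=1$, monotonicity gives (1).

For (2), a fresh score is at least $(0,N_s,\dots,N_s)$. So $T_t(\rho_t)$ stays above $\bot$, and equals $\top$ after the next color $0$. Then (1) applies. \qed
\end{proof}

A node is \emph{permanent} if it is never deleted. New nodes are always last children, so a node and its ancestors never gain left siblings. Therefore the base of a permanent node $x$ eventually \emph{settles}: from some time on, it is constantly $\bot$ or the table of one fixed permanent node other than the root. From then on, $B_{t+1}(x)=\nxt(B_t(x))$.

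A permanent node $x$ is \emph{good} if $\rho_t\in\fr(T_t(x))\setminus\fr(B_t(x))$ for all large $t$.

\begin{lemma}\label{lem:good}
Some good node flashes infinitely often.
\end{lemma}
\begin{proof}
The root is good, by construction in free mode and by Lemma~\ref{lem:fresh}(1) in anchored mode. As the depth is bounded, it suffices to show that a good node $x$ with finitely many flashes has a good child.

Choose $s>t^*$ such that the run has color $0$ between times $s-1$ and $s$. Choose it so late that, from time $s-1$ on, $x$ does not flash, its base has settled, and the condition for being good holds.

The child of $x$ born at time $s$ has score $\top$ at $\rho_s$. Drop never removes a last child, so each later child is born with a table that is at least $\nxt$ of the table of the previous newborn child. By Lemma~\ref{lem:fresh}(1), the run is fresh in every child born at time $s$ or later, for as long as that child exists.

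Call a child \emph{old} if it is born at time $s$ or earlier. We claim that from time $s$ on there is always an old child, and that the run has been fresh in the rightmost one at some time $t\ge s$. This holds initially. Suppose that the rightmost old child $z$ is dropped at time $t$. Its next sibling $z'$ is not old, so
\[\rho_t\in\fr(T(z'))=\fr(B(z)).\]
Since $\rho_t\notin\fr(B(x))$, the base of $z$ is the table of a left sibling. This sibling becomes the rightmost old child, and the claim is preserved.

There are finitely many old children. By the claim and Lemma~\ref{lem:fresh}(2), there is a permanent child in which the run is eventually always fresh. Take the leftmost such child. Its base settles to $B(x)$ or to the table of a permanent left sibling. By Lemma~\ref{lem:fresh}(2) and the choice of the child, the run is never fresh in such a sibling after time $t^*$. So the child is good. \qed
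\end{proof}

\begin{proof}[of Theorem~\ref{thm:online}(2)]
Let $x$ be given by Lemma~\ref{lem:good}. It is not the root. Write $T_r$ and $B_r$ for its table and base at time $r$, and let $Y_r=\{p\mid T_r(p)>B_r(p)\}$. We consider only times so late that the base has settled and $\rho_r\in Y_r$.

Let $s<t$ be consecutive times at which $x$ flashes, and let $q\in Y_t$. We claim that the stream has a path that contains color $0$ and leads from some $(p,x)$ with $p\in Y_s$ at time $s$ to $(q,x)$ at time $t$.

For $s<r\le t$, let $z_r$ be the child of $x$ born at time $r$, and let $L_r$ be its table at birth. Put $L_s=B_s$. The node $x$ is a leaf at time $s$, and $z_r$ survives the pruning at time $r$ for $r<t$. So for $s\le r<t$,
\begin{gather*}
L_{r+1}=\max(\nxt(L_r),\acc(T_r)),\\
T_{r+1}=\nxt(T_r),\qquad B_{r+1}=\nxt(B_r).
\end{gather*}
By the last equation and monotonicity, every transition $(p,w_r,\gamma,p')$ and every score $y$ satisfy
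\begin{equation}\label{eq:base}
u_\gamma(y)>B_{r+1}(p')\quad\Longrightarrow\quad y>B_r(p).
\end{equation}

The flash at time $t$ gives $L_t(q)>B_t(q)$. Starting from $p_t=q$, go backwards along transitions that attain the maximum defining $L_{r+1}(p_{r+1})$. If the maximum comes from $\nxt(L_r)$, then (\ref{eq:base}) gives a predecessor $p_r$ with $L_r(p_r)>B_r(p_r)$, and we continue. This is impossible for $r=s$. So at some time $e$ with $s\le e<t$, the maximum comes from $\acc(T_e)$. That transition has color $0$, and (\ref{eq:base}) shows that its source $p_e$ lies in $Y_e$. Continue backwards along transitions that attain the maxima defining the tables $T_r$. By (\ref{eq:base}) we stay in the sets $Y_r$, and we arrive at some $p_s\in Y_s$.

Pair $p_r$ with $x$ for $r\le e$, with $z_r$ for $e<r<t$, and with $x$ for $r=t$. The step from time $e$ is an edge by (a). If $e<t-1$, the last step is an edge by (b). All other steps are edges by (c). This proves the claim.

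The sets $Y_r$ are finite and nonempty. So K\"onig's lemma joins such paths into a thread with infinitely many zeros. It starts in a reachable state, which suffices in free mode.

In anchored mode, take an edge of color $0$ on this thread, leaving a state $p$ at time $r$. The root has a score other than $\bot$ at $p$. Tracing its maxima backwards gives a path, by (c), from an initial state at time $0$ to $p$ at the root at time $r$. By (a), this path can continue along the rest of the thread. \qed
\end{proof}

\section{Parameterized Synthesis Problems}
\label{sec:synth}

We reduce each of the three problems to a finite game, in which the players support their claims about the trace by streams. We then give a matching lower bound.

\subsection{The Selection Game}

The game is played by Eve, who chooses commands, and Adam, who chooses observations. There are three streams. Adam owns $\sall$, a stream for $\Aut(\Sys,\true)$, and $\sbad$, a stream for $\Aut(\Sys,\neg\varphi)$. Eve owns $\sref$, a stream for $\Aut(\Rsys,\true)$. The problem determines their order and their modes:
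\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
Problem & First & Second & Third\\
\midrule
uniform & $\sall$, free & $\sref$, free & $\sbad$, free\\
cutoff & $\sref$, anchored & $\sall$, free & $\sbad$, free\\
sizewise & $\sall$, anchored & $\sbad$, anchored & $\sref$, anchored\\
\bottomrule
\end{tabular}
\end{center}

In round $t$, Eve chooses $a_t$ and Adam chooses $o_t$. Then, in the given order, the owners choose the edge sets of their streams for the letter $w_t=(a_t,o_t)$. All moves are public.

If some stream is not tame, the owner of the first such stream loses. Otherwise, Eve wins if and only if
\begin{equation}\label{eq:win}
\sall\text{ is successful}\quad\Longrightarrow\quad\sref\text{ is successful and }\sbad\text{ is not.}
\end{equation}

\begin{lemma}\label{lem:solve}
One of the players has a finite-state winning strategy of at most doubly exponential size. The winner and this strategy can be computed in doubly exponential time.
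\end{lemma}
\begin{proof}
Let $H$ bound $|V|\cdot|K|$ for all three streams. It is exponential in the input. A nondeterministic B\"uchi automaton with $O(H)$ states recognizes that a stream is not tame, by guessing a thread and an odd color. Another one recognizes success. In free mode, it first follows a run of the cost automaton and then a thread.

Determinize these six automata into parity automata with $2^{O(H\log H)}$ states and $O(H)$ priorities~\cite{Saf,Pit}. On their product, the winning condition is a Muller condition over $O(H)$ priorities. A latest appearance record turns the game into a parity game of size $|\Sigma|\cdot2^{\mathrm{poly}(H)}$ with $O(H)$ priorities. Parity games are positionally determined, and one with $v$ vertices and $d$ priorities is solvable in time $v^{O(d)}$; see~\cite{GTW} for these facts. \qed
\end{proof}

The order of the streams determines which bounds may depend on which.

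\begin{lemma}\label{lem:pump}
Let $\tau$ be a winning strategy with $M$ states, and let $X$ be a stream of the winner, with vertex set $V$. For every $b$ there is a $b'$ with the following property. In every play following $\tau$ in which the opponent's streams before $X$ have cost at most $b$, the cost of $X$ is at most $b'$. If the opponent has no stream before $X$, one can take $b'=M|V|$.
\end{lemma}
\begin{proof}
A finite deterministic monitor can check that a stream has cost at most $b$. For each vertex and each odd $\gamma$, it stores the largest number of occurrences of $\gamma$ on a path that ends in this vertex and has no smaller color. It rejects when a number exceeds $b$. Let $J$ be the number of states of the joint monitor for the opponent's streams before $X$, with $J=1$ if there are none. Put $b'=MJ|V|$.

Suppose that a path of $X$ has more than $b'$ edges of an odd color $\gamma$ and no smaller color. Two of these edges leave the same vertex, in rounds that begin with the same states of $\tau$ and of the monitor. Let the opponent repeat forever the moves from the first of these rounds up to just before the second. Then $\tau$ repeats its moves too, and the monitor never rejects.

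In the resulting play, the opponent's streams before $X$ are tame, while $X$ has a thread with least recurring color $\gamma$. So $\tau$ loses this play, a contradiction. \qed
\end{proof}

\subsection{Deciding Synthesis for Pattern Systems}

Real runs do not come with streams. The winner therefore produces the opponent's streams with Theorem~\ref{thm:online}. For a stream of $\Aut(\mathcal X,\psi)$, where $\mathcal X$ has $k$ user states, we use three \emph{simulations}. All of them produce tame streams, and the other properties follow from Theorems~\ref{thm:automaton}(1) and~\ref{thm:online}.

\begin{itemize}
\item The \emph{$n$-simulation} is anchored, with $N_t=nk$. Its cost has a bound independent of $w$. It is successful if $w\in\Tr_n(\mathcal X,\psi)$.

\item The \emph{clocked simulation} is free, with $N_t=t$. It is successful if $w\in\Tr_*(\mathcal X,\psi)$.

\item The \emph{adaptive simulation} is free and is used only for $\psi=\true$. Let $\nu_t$ be the least number of users in a finite run with trace $w_0\cdots w_{t-1}$, or $\infty$ if there is no such run. Put $N_t=k\min(t,\nu_t)$, which is computable and nondecreasing. If $w\in\Tr_*(\mathcal X)$, this stream is successful \emph{and} has finite cost.
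\end{itemize}

To see the last claim, note that for $w\in\Tr_*(\mathcal X)$ the sequence $\nu_t$ reaches a final value $\nu$. So the budgets are bounded and eventually equal to $k\nu$. The system with $\nu$ users is finite and produces every prefix of $w$. By K\"onig's lemma, $w\in\Tr_\nu(\mathcal X)$, so $w$ has an accepting run of cost at most $k\nu$.

In the other direction, Theorem~\ref{thm:automaton}(2) shows that streams are \emph{sound}. A successful stream of finite cost implies $w\in\Tr_*(\mathcal X,\psi)$. If it is anchored and has cost at most $b$, then $w\in\Tr_{g(b)}(\mathcal X,\psi)$. Below, $g$ and $|V|$ denote the maxima over the three automata.

\begin{lemma}\label{lem:transfer}
Each of the three synthesis problems has a positive answer if and only if Eve wins its selection game.
\end{lemma}

\begin{proof}
Let $\tau$ be a winning strategy with $M$ states.

If $\tau$ belongs to Eve, we define a strategy $\sigma$. It feeds $\tau$ with the real observations and with simulations of Adam's streams, and issues the commands of $\tau$. Every word $w$ that follows $\sigma$ is then the word of a play following $\tau$.

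If $\tau$ belongs to Adam, we take an arbitrary strategy $\sigma$. We let Eve play the commands of $\sigma$ and a simulation of $\sref$ against $\tau$. This gives a word $w$ that follows $\sigma$.

In both cases the loser's streams are tame. Hence all streams are tame, and (\ref{eq:win}) holds exactly if $\tau$ belongs to Eve. In particular, when $\tau$ belongs to Adam, $\sall$ is successful, and success of $\sref$ implies success of $\sbad$.

\emph{Uniform synthesis.}
If Eve wins, use the adaptive simulation for $\sall$ and the clocked one for $\sbad$. Let $w\in\Tr_*(\Sys)$ follow $\sigma$. Then $\sall$ is successful and has finite cost. By (\ref{eq:win}) and Lemma~\ref{lem:pump}, the same holds for $\sref$, so $w\in\Tr_*(\Rsys)$. Moreover, $\sbad$ is not successful, so $w\notin\Tr_*(\Sys,\neg\varphi)$. Thus $\sigma$ is $(*,*)$-correct.

If Adam wins, use the adaptive simulation for $\sref$. The stream $\sall$ is successful and has finite cost by Lemma~\ref{lem:pump}, so $w\in\Tr_*(\Sys)$. Suppose that $w\in\Tr_*(\Rsys)$. Then $\sref$ is successful and has finite cost. So $\sbad$ is successful and has finite cost, and $w\in\Tr_*(\Sys,\neg\varphi)$. Thus $\sigma$ is not $(*,*)$-correct.

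\emph{Cutoff synthesis.}
If Eve wins, use the clocked simulation for both of Adam's streams. For every $w\in\Tr_*(\Sys)$ that follows $\sigma$, the stream $\sref$ is successful and $\sbad$ is not. The stream $\sref$ is anchored and has cost at most $M|V|$. So $\sigma$ is $(*,m)$-correct for $m=g(M|V|)$.

If Adam wins, take any $m$ and use the $m$-simulation for $\sref$. Its cost is finite, so both of Adam's streams have finite cost. Hence $w\in\Tr_*(\Sys)$, and $w\in\Tr_m(\Rsys)$ implies $w\in\Tr_*(\Sys,\neg\varphi)$. Thus $\sigma$ is not $(*,m)$-correct.

\emph{Sizewise synthesis.}
If Eve wins, take any $n$ and use the $n$-simulation for both of Adam's streams. Lemma~\ref{lem:pump} bounds the cost of $\sref$ by some $b'$ independent of $w$. For every $w\in\Tr_n(\Sys)$ that follows $\sigma$, the stream $\sref$ is successful and $\sbad$ is not. So $\sigma$ is $(n,g(b'))$-correct.

If Adam wins, both of his streams are anchored and have cost at most $M|V|$. Put $n=g(M|V|)$. Take any $m$ and use the $m$-simulation for $\sref$. Then $w\in\Tr_n(\Sys)$, and $w\in\Tr_m(\Rsys)$ implies $w\in\Tr_n(\Sys,\neg\varphi)$. Thus $\sigma$ is not $(n,m)$-correct. \qed
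\end{proof}

\smartpar{Hardness}
The double exponential is unavoidable even if the formula is fixed.

\begin{lemma}\label{lem:hard}
All three problems are \TWOEXP-hard for a fixed formula, a trivial reference system, and systems with only internal, disjunctive guard and guarded synchronization steps.
\end{lemma}
\begin{proof}
We reduce from LTL realizability, which is \TWOEXP-hard~\cite{Ros}. It asks whether outputs can be chosen as a function of the earlier inputs so that a given formula $\theta$ always holds.

Users can store Boolean variables. Variable $i$ has the user states $0_i$, which is initial, and $1_i$. Assigning the value $b$ is a synchronization, guarded by the control state that issues it, which moves all users of the variable to $b_i$. Testing for $b$ is a control transition with the disjunctive guard $\{b_i\}$. All users of a variable agree, and a variable without users fails every test. A nondeterministic program over $r$ Boolean variables thus becomes a system of polynomial size. Every run is an execution of the program, and for $n\ge r$ every execution occurs.

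Take the program that repeats the following. It reads a valuation of the outputs from the commands and then a valuation of the inputs from the observations, one bit per visible step. The observation is constant in the first part, and the command is ignored in the second. It then silently guesses and checks a transition of the standard B\"uchi automaton for $\neg\theta$~\cite{VW}, whose states have polynomially many bits. If the new state is accepting, it passes through a control state $c_f$.

Let $\varphi=\mathsf{FG}(\mathsf{ctrl}\ne c_f)$. For $n\ge r$, the set $\Tr_n(\Sys,\neg\varphi)$ consists of the encodings of the words that violate $\theta$. Hence each of the three problems has a positive answer if and only if $\theta$ is realizable. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Uniform, cutoff and sizewise synthesis are \TWOEXP-complete for pattern systems, and also for systems built from the steps of Lemma~\ref{lem:primitives}. In positive instances, the strategies can be chosen computable. Moreover:
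\begin{enumerate}
\item If cutoff synthesis has a positive answer, there is a $(*,m)$-correct strategy with $m$ at most doubly exponential. For a fixed instance, this strategy uses $O(\log t)$ bits of memory after $t$ visible steps. This applies in particular to uniform synthesis for plain LTL.
\item If sizewise synthesis has a negative answer, it fails for some $n$ that is at most doubly exponential.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:solve}, \ref{lem:transfer} and~\ref{lem:hard}. In the proof of Lemma~\ref{lem:transfer}, both numbers equal $g(M|V|)$, which is doubly exponential. The strategy for cutoff synthesis stores a state of $\tau$, the time $t$, and two trees of bounded size with entries at most $\max(t,1)$. \qed
\end{proof}

\section{Trace Inclusion and Cutoffs}
\label{sec:traces}

In~\cite{EJW}, the set $\mathsf{Traces}_\infty(\mathcal C)$ of a system $\mathcal C$ consists of the infinite sequences of control states of its runs, after adjacent repetitions are removed. For disjunctive systems, they prove that it equals the corresponding set for the $01$-abstraction $\mathcal C_\alpha$. For the other primitives, we can now decide whether it does.

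\begin{corollary}\label{cor:traces}
For systems $\mathcal C,\mathcal C'$ built from the steps of Lemma~\ref{lem:primitives}, with a common initial control state, the following problems are in \TWOEXP.
\begin{enumerate}
\item Is $\mathsf{Traces}_\infty(\mathcal C)\subseteq\mathsf{Traces}_\infty(\mathcal C')$?
\item Does $\mathcal C$ have a \emph{cutoff}, i.e., a number $m$ such that all of $\mathsf{Traces}_\infty(\mathcal C)$ is produced with $m$ users?
\item Is $\mathsf{Traces}_\infty(\mathcal C)=\mathsf{Traces}_\infty(\mathcal C_\alpha)$?
\end{enumerate}
If a cutoff exists, the least one is at most doubly exponential.
\end{corollary}
\begin{proof}
Use a single command, so that there is only one strategy, and let $\varphi=\true$. Make a step silent if it keeps the control state, and otherwise let it reveal the new control state. Then $\Tr_*$ is $\mathsf{Traces}_\infty$ without the fixed first letter.

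Problem (1) is uniform synthesis with $\Sys=\mathcal C$ and $\Rsys=\mathcal C'$. Problem (2) is cutoff synthesis with $\Sys=\Rsys=\mathcal C$, and Theorem~\ref{thm:main}(1) gives the bound. In (3), every concrete trace is an abstract one, so only the converse inclusion must be checked. The finite system $\mathcal C_\alpha$ is a pattern system with one user state and control states $C\times2^Q$, and can be listed in exponential time. So this is again an instance of uniform synthesis. \qed
\end{proof}

Table~\ref{tab:results} compares these results with earlier ones.

\begin{table}
\caption{Synthesis and infinite traces: results for pattern systems and existing results}
\label{tab:results}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|l||l|l}
\toprule
\multicolumn{2}{c}{Our Results} & \multicolumn{2}{c}{Existing Results}\\
Problem & Result & Setting & Result\\
\midrule
synthesis, partial observation, & \TWOEXP-complete & synchronization, full & \textsf{EXPTIME}-complete\\
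LTL and reference system & (Theorem~\ref{thm:main}) & observation, target & \cite{BDGGG}\\
\midrule
infinite traces & cost automaton (Theorem~\ref{thm:automaton}) & disjunctive & B\"uchi automaton~\cite{AKRSV,EJW}\\
\midrule
existence of a cutoff & in \TWOEXP{} (Corollary~\ref{cor:traces}) & disjunctive & linear cutoffs~\cite{EK}\\
\midrule
precision for infinite traces & in \TWOEXP{} (Corollary~\ref{cor:traces}) & disjunctive & always precise~\cite{EJW}\\
\bottomrule
\end{tabular}}
\end{table}

\section{Conclusion}

We have shown that controller synthesis is decidable for every combination of the primitives studied by Eichler, Jacobs and Weil-Kennedy, with the same complexity as ordinary LTL synthesis. With a single command this includes LTL model checking. Their conjectured extension to liveness thus holds for pattern systems, while Remark~\ref{rem:undec} shows that compatibility alone is not enough.

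Several questions remain open. In uniform synthesis, the number of users of the reference system may depend on the trace. We do not decide the variant in which it must be bounded by a function of $n$, for a single strategy. The adaptive simulation also relies on trace inclusion being required without fairness conditions on either system. Finally, we have not determined the exact complexity of the problems in Corollary~\ref{cor:traces}.

\end{document}
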